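# Diffusion Indexes without Targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diffusion indexes can be built from the predictors alone, or targeted at the variable to be forecast. Targeted indexes can succeed in weak factor models where principal components fail. We ask how much of this advantage remains when the competitor may be any untargeted method. The model has a fixed number of factors, arbitrary loadings, noisy targets, and weakly dependent sub-Gaussian errors with a well-conditioned covariance matrix. Indexes are linear and are judged by their out-of-sample error at the population forecasting coefficients.

We convert any targeted method into an untargeted, LASSO-penalized principal components estimator. Given any fixed fraction of additional observations, one set of indexes matches the targeted method for every target, up to a constant factor. If the targeted method can recover all factors consistently, this factor can be brought arbitrarily close to $(1+\chi)^2/(4\chi)$, where $\chi$ is the condition number of the error covariance. No smaller constant holds in general. For i.i.d. data with identity error covariance and independent Gaussian target noise, the factor can be brought arbitrarily close to one whenever the targeted forecast is consistent. The conversion calls the targeted method exponentially often. In the worst case, additional observations are unavoidable, and every black-box conversion needs exponentially many calls.

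**Keywords:** Forecasting, Weak Factors, Targeted Predictors, Sparse Principal Components

**JEL classifications:** C38, C53, C55.

## 1. Introduction

In the forecasting method of Stock and Watson (2002), a large panel is reduced to a few principal components (PC), and the variable of interest is then regressed on them. The first step does not depend on what is being forecast. The same diffusion indexes therefore serve for output, inflation and any other series.

Much of the later literature has given up this feature. Boivin and Ng (2006) found that adding variables to the panel can make PC forecasts worse. Bai and Ng (2008) and Dias, Pinheiro, and Rua (2010) responded by letting the target decide which variables matter, as do Bair et al. (2006) and Kelly and Pruitt (2015). The theoretical case for targeting is strongest when factors are weak. Huang et al. (2022) and Giglio, Xiu, and Zhang (2023) give conditions under which targeted methods succeed and PC does not. Hounyo and Li (2026) and Hou, Gao, and Tsay (2026) extend the approach to mixed-frequency and matrix data.

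Kristensen (2014) takes the opposite position. He selects variables by sparse principal components (SPC) and deliberately leaves the indexes untargeted. He proves consistency for strong factors, but does not compare the estimator with targeted ones. Later theory for untargeted methods allows weaker factors (Bai and Ng, 2023; Uematsu and Yamagata, 2023; Boot and Keijsers, 2025), and again concerns particular estimators. This leaves the underlying question open. Does a target contain information that is needed to build good indexes, or does it only help to find information that is already in the panel?

In this paper we answer the question for linear indexes. We assume a fixed number of factors, weakly dependent sub-Gaussian errors with a well-conditioned covariance matrix, and noisy targets. The loadings, the number of series and the way the targeted method computes its weights are unrestricted. From any such method we construct an untargeted estimator, and we compare the two by their forecast errors at the population regression coefficients.

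With any fixed fraction of additional observations, the untargeted estimator attains every rate of convergence that the targeted method attains. If the targeted method recovers all factors with mean squared error $\epsilon\to0$ from $T$ observations, any diverging number of additional observations of larger order than $T\epsilon$ is enough. The ratio of the errors is then essentially at most $(1+\chi)^2/(4\chi)$, where $\chi$ is the condition number of the error covariance. Both this constant and the order $T\epsilon$ are sharp. The construction takes exponential time, so these are statements about information and not a practical algorithm.

The closest results that we know of concern specific Gaussian models. Ndaoud (2022) shows that clustering a two-component mixture without labels attains a lower bound derived with labels. Montanari and Wu (2022) show, for fixed i.i.d. priors and a strong signal, that one side of a low-rank matrix can be estimated as well as if the other were known. Jin, Ke, and Wang (2017) find phase boundaries for clustering with rare and weak features. These papers calculate the optimal performance in one model. We compare targeted and untargeted methods directly, which avoids the need to know the optimum.

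Several ingredients are borrowed. Selecting among exponentially many candidates on a second sample follows Cai, Ma, and Wu (2013). Replacing a correlated variable by many independent draws is the rejection sampling idea used by Harsha et al. (2010). Our exchange argument is modelled on optimal design (Fedorov, 1972). The constant is that of Kantorovich, familiar as the bound on the inefficiency of least squares relative to GLS (Bloomfield and Watson, 1975).

Section 2 describes the model and the estimator. Section 3 gives the upper bounds, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the appendix.

## 2. Diffusion index forecasting

We observe $n$ variables driven by $r$ factors, and wish to forecast a variable $y$ at horizon $h$:

$$X_t=\Lambda F_t+e_t, \tag{1}$$

$$y_{t+h}=\beta'F_t+\varepsilon_{t+h}. \tag{2}$$

The variables $F_t$, $e_t$ and $\varepsilon_{t+h}$ are centered and mutually uncorrelated, with $\mathbb E[F_tF_t']=I_r$ and $\mathbb E[e_te_t']=\Sigma$.

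Consider the forecast $w'X_t$ at a date that is independent of the data used to compute $w$. Its mean squared error exceeds the variance of $\varepsilon_{t+h}$ by

$$R(w;\beta)=\|\Lambda'w-\beta\|^2+w'\Sigma w.$$

A weight matrix $W$ defines indexes $W'X_t$. We measure their quality by

$$L(W;\beta)=\min_{w\in\operatorname{col}(W)}R(w;\beta),\qquad \ell(W)=\max_{\|\beta\|=1}L(W;\beta)\le1. \tag{3}$$

Thus $L$ is the excess error of the best linear forecast from the indexes, and $\ell\to0$ means that the indexes recover every factor.

The loss (3) isolates the first step of the forecasting procedure. It omits the cost of estimating the second-step coefficients. For i.i.d. Gaussian data with $\operatorname{var}(\varepsilon_t)=\sigma^2$, least squares on $k$ indexes and $m'$ fresh observations adds at most $(\sigma^2+L)k/(m'-k-1)$ to the expected error.

The data consist of an *estimation sample* $X=F\Lambda'+e$ with $T$ rows and a *validation sample* $\tilde X=\tilde F\Lambda'+\tilde e$ with $m\le T$ rows. Limits are taken as $T,m\to\infty$. The number $r$, and the numbers $k,p,q,K$ introduced below, are fixed. Everything else, including $n$, may vary with $T$.

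We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the sum of absolute entries. The projection on $\operatorname{col}(W)$ is $P_W$, the $r$th singular value is $\sigma_r$, and the $j$th coordinate vector is $\iota_j$.

### 2.1. The targeted approach

Let the $T\times p$ matrix $Y$ hold the values of $p$ targets over the estimation sample.

**Definition 1.** *A targeted rule is a measurable map $A(X,Y)$ with values in $\mathbb R^{n\times q}$. An untargeted rule computes a weight matrix from observations on the panel and independent randomization only.*

Targeted predictors, partial least squares, and scaled and supervised PC are targeted rules. So is a ridge or LASSO regression of $y$ on the whole panel, with $q=1$. Any screening or cross-validation is part of $A$.

### 2.2. An untargeted approach with a LASSO penalty

SPC penalizes the use of individual variables. We instead penalize the use of columns of a *dictionary* $D=(d_1,\dots,d_N)$, where each $d_j$ is a unit vector in $\mathbb R^n$.

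**Definition 2.** *Dictionary SPC. Let $S$ and $\Omega$ be positive semidefinite $n\times n$ matrices, and let $0<\psi\le1$. For an $N\times k$ matrix $B$ with rows $b_j'$, put $W=DB$ and*

$$V(B)=\log\det(I_k+W'SW)-\operatorname{tr}(W'\Omega W)-2\psi\sum_{j=1}^N\|b_j\|. \tag{4}$$

*The estimated weights are $\widehat W=D\widehat B$, where $\widehat B$ maximizes $V$.*

A maximizer exists because the first term grows logarithmically and the penalty linearly. For an empty dictionary we set $\widehat W=0$.

With $D=\Omega=I_n$ and no penalty, (4) selects the leading eigenvectors of $S$ among those with eigenvalues above one. The penalty is the group LASSO of Yuan and Lin (2006). The matrix $\Omega$ is a working guess of $\Sigma$. It may be $I_n$ or any function of the two samples.

We obtain the dictionary by running targeted rules on artificial targets. Let $\mathcal A$ be a list of at most $e^T$ targeted rules; a single rule is the leading case. For a constant $K\ge1$, let $\mathcal B=\{Y\in\mathbb R^{T\times p}:\|Y\|_F^2\le KT\}$.

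**Algorithm 1.** *Removing the target.*

1. *Draw $M=\lceil e^{(K+1)T}\operatorname{vol}(\mathcal B)\rceil$ matrices $Y_1,\dots,Y_M$ uniformly from $\mathcal B$, independently of each other and of the model.*
2. *For each $A\in\mathcal A$ and $j\le M$, add an orthonormal basis of $\operatorname{col}(A(X,Y_j))$ to $D$.*
3. *Compute $\widehat W$ from Definition 2 with $S=\tilde X'\tilde X/m$.*

No actual target is used. If $A$ soft-thresholds $X'Y$, the dictionary consists of loading updates of the Shen and Huang (2008) algorithm used by Kristensen, started from random factors.

## 3. Asymptotic properties

**Assumption 1.** *Factors*

a. $P(\sigma_r(\tilde F)^2\ge m/K)\to1$.

**Assumption 2.** *Errors*

a. *The eigenvalues of $\Sigma$ lie in $[1/K,K]$. With probability tending to one, so do those of $\Omega$.*

b. *We can write $\tilde e=\tilde e^{(0)}+\tilde e^{(1)}$, where $P(\|\tilde e^{(1)}\|\le\sqrt m)\to1$ and*

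$$\mathbb E\big[\exp(u'\tilde e^{(0)}w)\mid X\big]\le\exp\big(K\|u\|^2\|w\|^2/2\big)\qquad\text{for all }u\in\mathbb R^m,\ w\in\mathbb R^n.$$

**Assumption 3.** *Targets*

a. *Given $X$, the matrix $Y$ has a Lebesgue density bounded by $e^{KT}$.*

b. $P(Y\in\mathcal B)\to1$.

Nothing is assumed about the loadings. They may be sparse or dense, and the factors may have any strengths.

Assumption 2b permits serial and cross-sectional dependence. For example, let $e_t=\sum_{j\ge0}C_jv_{t-j}$, where $\|C_j\|$ decays geometrically, uniformly in $n$. Suppose that the $n$-vectors $v_t$ have entries that are centered, uniformly sub-Gaussian, mutually independent and independent of the factors. Leave a gap of a sufficiently large multiple of $\log n$ dates between the samples, and let $\tilde e^{(0)}$ collect the innovations after date $T$. The exponential bound then follows from Young's convolution inequality, and $\mathbb E\|\tilde e^{(1)}\|_F^2=O(1)$.

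Assumption 3a says that the targets are noisy. It holds if the forecast errors at each date have a bounded density given $X$, $F$ and the earlier errors. It fails when the target is a lead of a series in the panel. That case is covered separately when $n\le e^T$: let $\mathcal A$ consist of the $n$ rules that ignore $Y$ and read their target from $X$.

Let $\chi$ be the ratio of the largest to the smallest eigenvalue of $\Omega^{-1/2}\Sigma\Omega^{-1/2}$, and put

$$\kappa(\chi)=\frac{(1+\chi)^2}{4\chi}.$$

For sequences of random variables, write $U\preceq U'$ if

$$\sup_x\big\{P(U'\le x)-P(U\le x)\big\}\to0.$$

Every upper bound that holds for $U'$ with probability tending to one then holds for $U$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Fix $k\ge r$ and $\psi\in(0,1]$, and let $\widehat W$ be the output of Algorithm 1. In each of the two cases below,*

$$L(\widehat W;\beta)\preceq c\,L(A(X,Y);\beta) \tag{5}$$

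*for every sequence of rules $A\in\mathcal A$, targets $Y$ satisfying Assumption 3, and coefficients $\beta$.*

a. *$m\ge\delta T$ for a fixed $\delta>0$. Here $c$ depends only on $\delta,\psi,K,k,p,q$.*

b. *$\chi\le\chi_0+o_p(1)$ for a constant $\chi_0$, and $\ell(A^\circ(X,Y^\circ))=o_p(m/T)$ for some $A^\circ\in\mathcal A$ and some $Y^\circ$ satisfying Assumption 3. Here*

$$c=\kappa(\chi_0)+C_0\psi,$$

*where $C_0$ depends only on $K,k,q$.*

The weights on the right of (5) are recomputed for each target, while those on the left are computed once. We may take $k=r$, but an upper bound on $r$ is enough. In part b, a small $\psi$ brings $c$ arbitrarily close to $\kappa(\chi_0)$.

The reasoning is as follows. A noisy target carries only $O(T)$ bits of information about the panel. Among $e^{O(T)}$ artificial targets, one therefore works as well as the real one. We cannot tell which, but good weights produce indexes with a large variance, and this can be seen in the validation sample. Searching over $e^{O(T)}$ unit vectors creates spurious variance of order only $T/m$. A unit vector that recovers a factor with small error $\epsilon$ has variance of order at least $1/\epsilon$. The criterion (4) then compresses all useful candidates into $k$ indexes.

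As an illustration, let $r=1$ and $\theta=\|\Lambda\|^2\to\infty$. Let the errors be the linear process above, and let $Y$ be independent of them with $F'Y/T\xrightarrow{p}1$. The partial least squares weights $w=X'Y$ satisfy $\Lambda'w=T\theta(1+o_p(1))$ and $\|w\|^2=O_p(T^2\theta+nT)$. Part a therefore gives an untargeted index with

$$\ell(\widehat W)=O_p\Big(\frac1\theta+\frac n{T\theta^2}\Big).$$

It is consistent when $\theta\gg\sqrt{n/T}$. The PC theory of Bai and Ng (2023) and Boot and Keijsers (2025) assumes $\theta\gg n/T$.

### 3.1. When targeting gains nothing

Since $\kappa(1)=1$, the constant in Theorem 1b is $1+C_0\psi$ whenever the panel yields an estimate of $\Sigma$ that is consistent in operator norm. In particular, unknown heteroskedasticity gives targeting no advantage. Let $\tilde e_i$ be the $i$th column of $\tilde e$.

**Corollary 1.** *Suppose that Assumptions 1 and 2 and the condition on $A^\circ$ in Theorem 1b hold. Let $k=r$, let $\Sigma$ be diagonal, and let the rows of $\Lambda$ have norm at most $K$. Assume that*

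$$\max_i\big|m^{-1}\|\tilde e_i\|^2-\Sigma_{ii}\big|\xrightarrow{p}0,\qquad \max_i m^{-1}\|P_{\tilde F}\tilde e_i\|^2\xrightarrow{p}0.$$

*Run Algorithm 1 with $\Omega=I_n$, and regress each column of $\tilde X$ on $\tilde X\widehat W$. Repeat step 3 with the mean squared residuals as a diagonal $\Omega$. Then (5) holds with $c=1+C_0\psi$.*

The two displayed conditions hold, for example, if the errors are sub-Gaussian, i.i.d. over time and independent of the factors, and $\log n=o(m)$.

Theorem 1b requires that some rule recovers all factors. Targeting is often motivated by the possibility that only some of them can be recovered. For independent data the requirement can be removed.

**Assumption 4.** *Independent data with spherical errors*

a. *The sequences $F_t$, $e_t$ and $\varepsilon_t$ are i.i.d. and mutually independent, and $\mathbb E\|F_t\|^4\le K$.*

b. *$\Sigma=I_n$, and $\mathbb E\exp(w'e_t)\le\exp(K\|w\|^2/2)$ for all $w$.*

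c. *$Y=F\beta+\varepsilon$, where $\|\beta\|\le K$ and $\varepsilon\sim N(0,\sigma^2I_T)$ with $1/K\le\sigma\le K$.*

**Theorem 2.** *Fix $\delta>0$, $k\ge r$ and a targeted rule $A$. There is an untargeted rule $\widehat W$ with $k$ columns, using at most $(1+\delta)T$ observations and depending only on $A,K,k,\delta$, with the following property. Whenever Assumption 4 holds and $L(A(X,Y);\beta)\xrightarrow{p}0$,*

$$L(\widehat W;\beta)\preceq(1+\delta)\,L(A(X,Y);\beta).$$

The proof uses two rounds. The first locates the predictable part of the target without observing it. The remainder is noise, which can be simulated. The second round therefore needs far fewer artificial targets, and the spurious variance becomes arbitrarily small.

## 4. Lower bounds

Theorem 1 pays for removing the target with a factor $\kappa$, with additional observations, and with computation. We show that each cost is necessary in the worst case. Throughout this section $r=1$, and untargeted rules may use any fixed number $k$ of indexes.

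**Theorem 3.** *Fix $\chi_0>1$. There are families of i.i.d. Gaussian models satisfying Assumptions 1–3 with $\Omega=I_n$ and $\chi\to\chi_0$, and numbers $\epsilon_T\to0$, such that:*

a. *One targeted rule has $\ell=\epsilon_T$ with probability tending to one, uniformly over the family.*

b. *Every untargeted rule, whatever its number of observations, has $\ell\ge(\kappa(\chi_0)-o_p(1))\epsilon_T$ along some sequence of models in the family.*

In these models one series is uncorrelated with the rest of the panel, yet helps to cancel the idiosyncratic error of the index. Only the target reveals which series it is.

**Theorem 4.** *Let $\theta\to\infty$ with $\theta=o(T)$. There are a constant $c_0>0$ and families of models satisfying Assumption 4, with $n=O(T\theta^3)$, such that:*

a. *One targeted rule has $\ell=1/(1+\theta)$ with probability tending to one, uniformly over the family.*

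b. *Every untargeted rule with at most $T+c_0T/\theta$ observations has $\ell>1/2$ with probability tending to one along some sequence of models in the family.*

By Theorem 1b, $m\gg T/\theta$ additional observations suffice in these models. The condition $\ell=o_p(m/T)$ is therefore of the right order.

Finally, call a procedure a *black-box conversion* if it sees at most $2T$ observations on the panel and learns about $A$ only by evaluating $y\mapsto A(X,y)$. It may choose the arguments $y$ adaptively.

**Theorem 5.** *For every black-box conversion making at most $e^{T/20}$ evaluations, there is a sequence of models satisfying Assumption 4 and rules $A$ such that $\ell(A(X,Y))\xrightarrow{p}0$, while the output of the conversion has $\ell\xrightarrow{p}1$.*

This concerns conversions that must work for every rule. It does not exclude fast untargeted versions of particular rules.

## 5. Concluding remarks

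Under our assumptions, targeting cannot improve the rate at which linear diffusion indexes converge, once the untargeted method is allowed a small fraction of additional observations. When all factors can be recovered, the largest possible gain is the Kantorovich constant of the error covariance. This supports the view in Kristensen (2014) that variable selection is compatible with indexes common to all targets, although we make no optimality claim for his particular estimator.

A target remains useful as a guide to a search that may otherwise be infeasible. We have not treated nonlinear forecasts, heavy-tailed errors, or a number of factors that grows with the sample.

## Appendix: Proofs

We first establish six auxiliary results and then prove the theorems. The letter $C$ denotes constants that do not depend on $T$ or $n$.

We use two matrix inequalities (Horn and Johnson, 2013, Ch. 7). Fischer's inequality bounds the determinant of a positive definite block matrix by the product of the determinants of its diagonal blocks. The Kantorovich inequality states that $(z'Hz)(z'H^{-1}z)\le\kappa(\chi)\|z\|^4$ for a positive definite $H$ with condition number $\chi$.

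**(T1)** Let $P$ and $Q$ be probability laws. Suppose that a set $G$ and a number $b>0$ satisfy $P(E\cap G)\le bQ(E)$ for all measurable $E$. Take at least $ab$ independent draws from $Q$, where $a>0$. Then, for every $E$,

$$\Pr(\text{some draw lies in }E)\ge P(E)-P(G^c)-e^{-a}.$$

*Proof.* Put $\pi=P(E\cap G)$. All draws miss $E$ with probability at most $e^{-abQ(E)}\le e^{-a\pi}$. By convexity, $e^{-a\pi}\le1-\pi+\pi e^{-a}$. □

**(T2)** Under Assumption 2, the dictionary of Algorithm 1 satisfies $\max_j\|\tilde ed_j\|\le C\sqrt T$ with probability tending to one.

*Proof.* Since $\operatorname{vol}(\mathcal B)\le(2\pi eK/p)^{pT/2}$ and $N\le qMe^T$, we have $N\le e^{CT}$. Condition on $X$ and the artificial targets, so that $D$ is fixed. The unit sphere of $\mathbb R^m$ has a $1/2$-net with at most $5^m$ points. Assumption 2b and a union bound give

$$P\Big(\max_j\|\tilde e^{(0)}d_j\|>2t\Big)\le e^{CT}5^me^{-t^2/(2K)}.$$

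Take $t$ to be a large multiple of $\sqrt T$, and use $\|\tilde e^{(1)}\|\le\sqrt m\le\sqrt T$. □

Results (T3)–(T6) are deterministic. Let $k\ge r$, and let the eigenvalues of $\Sigma$ and $\Omega$ lie in $[1/K,K]$. Suppose that, for some $\zeta\ge0$ and some matrix $G$ with $r$ columns and $\sigma_r(G)\ge g>0$,

$$\big|\,\|S^{1/2}Da\|-\|G\Lambda'Da\|\,\big|\le\zeta\|a\|_1\qquad\text{for all }a\in\mathbb R^N. \tag{A.1}$$

Let $B$ maximize (4), and put

$$W=DB,\qquad H=W'SW,\qquad x(w)=(I_k+H)^{-1}W'Sw.$$

In these four results $C$ depends only on $K$ and $k$.

**(T3)** We have $\|\Omega^{1/2}W\|\le1$ and $\sum_j\|b_j\|\le k/\psi$. Moreover, for $w=Da$,

$$\|x(w)-W'\Omega w\|\le\psi\|a\|_1,\qquad \|x(w)\|\le C\|a\|_1.$$

*Proof.* Put $\Gamma=SW(I_k+H)^{-1}-\Omega W$. The gradient of the first two terms of (4) with respect to $B$ is $2D'\Gamma$. At a maximum, therefore, $\|\Gamma'd_j\|\le\psi$ for all $j$, and $\Gamma'd_j=\psi b_j/\|b_j\|$ when $b_j\ne0$. It follows that

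$$H(I_k+H)^{-1}-W'\Omega W=W'\Gamma=\psi\sum_{j:\,b_j\ne0}\frac{b_jb_j'}{\|b_j\|}.$$

The right side is positive semidefinite, and the eigenvalues of $H(I_k+H)^{-1}$ are below one. This gives the first claim, and taking traces gives the second.

The third follows from $x(w)-W'\Omega w=\Gamma'w=\sum_ja_j\Gamma'd_j$. The fourth then follows from $\|W'\Omega w\|\le\|\Omega^{1/2}w\|\le\sqrt K\|a\|_1$. □

**(T4)** For $w=Da$,

$$\|\Lambda'(w-Wx(w))\|\le\frac{C(1+\zeta)}{g\psi}\|a\|_1.$$

*Proof.* Define

$$\rho(w)^2=\|S^{1/2}(w-Wx(w))\|^2+\|x(w)\|^2=w'Sw-w'SW(I_k+H)^{-1}W'Sw.$$

Since $x(w)$ is linear in $w$, $\rho$ is a seminorm. We bound $\rho(d_j)$ by adding $d_j$ to the weights and then removing a direction that carries no signal.

Put $B^+=(B,\iota_j)$, $W^+=DB^+$ and $H^+=W^{+\prime}SW^+$. Because $k+1>r$, there is a unit vector $z$ with $\Lambda'W^+z=0$. Complete it to an orthogonal matrix $(O,z)$. The Schur complement formula and Fischer's inequality give

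$$\det(I_k+H)\,\big(1+\rho(d_j)^2\big)=\det(I_{k+1}+H^+)\le\det(I_k+O'H^+O)\,(1+z'H^+z).$$

By (A.1) and (T3),

$$z'H^+z\le\zeta^2\|B^+z\|_1^2\le\zeta^2(1+k/\psi)^2.$$

Replacing $B$ by $B^+O$ increases the trace in (4) by at most $K$, and the sum of row norms by at most one. Since $V(B^+O)\le V(B)$,

$$\det(I_k+O'H^+O)\le e^{K+2}\det(I_k+H).$$

Together these bounds give $\rho(d_j)\le C(1+\zeta)/\psi$. Hence $\rho(w)\le C(1+\zeta)\|a\|_1/\psi$.

Finally, $w-Wx(w)=D(a-Bx(w))$, and (T3) gives $\|a-Bx(w)\|_1\le C\|a\|_1/\psi$. By (A.1),

$$g\|\Lambda'(w-Wx(w))\|\le\rho(w)+\zeta\|a-Bx(w)\|_1,$$

which proves the claim. □

**(T5)** For $w=Da$,

$$\|\Sigma^{1/2}Wx(w)\|\le\sqrt{\kappa(\chi)}\,\|\Sigma^{1/2}w\|+K\psi\|a\|_1.$$

*Proof.* Put $v=WW'\Omega w$. By (T3), $v'\Omega v\le\|W'\Omega w\|^2=v'\Omega w$. Apply the Kantorovich inequality to the matrix $\Omega^{-1/2}\Sigma\Omega^{-1/2}$ and the vector $\Omega^{1/2}v$, and then use Cauchy–Schwarz:

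$$(v'\Sigma v)(v'\Omega\Sigma^{-1}\Omega v)\le\kappa(\chi)(v'\Omega v)^2\le\kappa(\chi)(v'\Omega w)^2\le\kappa(\chi)(v'\Omega\Sigma^{-1}\Omega v)(w'\Sigma w).$$

Thus $v'\Sigma v\le\kappa(\chi)w'\Sigma w$. By (T3), $\|\Sigma^{1/2}W\|\le K$, and so $\|\Sigma^{1/2}(Wx(w)-v)\|\le K\psi\|a\|_1$. □

**(T6)** If $U$ consists of at most $q$ orthonormal columns of $D$, then for every $\beta$,

$$L(W;\beta)^{1/2}\le\Big[\sqrt{\kappa(\chi)}+C\sqrt q\Big(\psi+\frac{1+\zeta}{g\psi}\,\ell(W)^{1/2}\Big)\Big]L(U;\beta)^{1/2}.$$

*Proof.* Let $w\in\operatorname{col}(U)$ attain $L(U;\beta)$. Then $w=Da$ with

$$\|a\|_1\le\sqrt q\,\|w\|\le\sqrt{qK}\,L(U;\beta)^{1/2}.$$

Put $v=Wx(w)$ and $\xi=\Lambda'(w-v)$. Since $\Lambda'v-(\beta-\xi)=\Lambda'w-\beta$ and $\kappa\ge1$, (T5) gives

$$L(W;\beta-\xi)^{1/2}\le R(v;\beta-\xi)^{1/2}\le\sqrt{\kappa(\chi)}\,L(U;\beta)^{1/2}+K\psi\|a\|_1.$$

Now $L(W;\beta)^{1/2}$ is the distance from $(\beta,0)$ to the linear space $\{(\Lambda'u,\Sigma^{1/2}u):u\in\operatorname{col}(W)\}$. It is therefore a seminorm in $\beta$, and

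$$L(W;\beta)^{1/2}\le L(W;\beta-\xi)^{1/2}+\ell(W)^{1/2}\|\xi\|.$$

Bounding $\|\xi\|$ by (T4) completes the proof. □

**Proof of Theorem 1.** By (T2) and Assumption 1, condition (A.1) holds with probability tending to one for

$$G=\tilde F/\sqrt m,\qquad g=K^{-1/2},\qquad \zeta=C\sqrt{T/m}.$$

Hence, with probability tending to one, (T6) gives, simultaneously for all $A\in\mathcal A$, $j\le M$ and $\beta$,

$$L(\widehat W;\beta)^{1/2}\le\Big[\sqrt{\kappa(\chi)}+C_1\psi+\frac{C_2}\psi\Big(\frac Tm\,\ell(\widehat W)\Big)^{1/2}\Big]L(A(X,Y_j);\beta)^{1/2}. \tag{A.2}$$

Here $C_1$ depends only on $K,k,q$, and $C_2$ also on $p$. On the same event $\kappa(\chi)\le K^4$.

Apply (T1) conditionally on $X$. Take $P$ to be the conditional law of $Y$, $Q$ the uniform law on $\mathcal B$, $G=\mathcal B$, $b=e^{KT}\operatorname{vol}(\mathcal B)$ and $a=e^T$. For any measurable function $f$, the sets $E=\{y:f(A(X,y))\le x\}$ give

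$$\min_{j\le M}f(A(X,Y_j))\preceq f(A(X,Y)). \tag{A.3}$$

Under part a, the bracket in (A.2) is bounded, because $\ell\le1$ and $T/m\le1/\delta$. The claim follows from (A.3) with $f=L(\cdot\,;\beta)$.

Under part b, first use (A.3) with $f=\ell$, $A^\circ$ and $Y^\circ$. There are numbers $\epsilon_T=o(m/T)$ such that, with probability tending to one, $\ell(A^\circ(X,Y_j))\le\epsilon_T$ for some $j$. Maximizing (A.2) over unit $\beta$ gives

$$\ell(\widehat W)^{1/2}\le C\sqrt{\epsilon_T}+\frac{C_2}\psi\Big(\frac{T\epsilon_T}m\Big)^{1/2}\ell(\widehat W)^{1/2}.$$

The coefficient of the last term tends to zero, so $\ell(\widehat W)\le C\epsilon_T$ for large $T$. The bracket in (A.2) is therefore $\sqrt{\kappa(\chi)}+C_1\psi+o_p(1)$. For a suitable $C_0$, its square is at most $\kappa(\chi_0)+C_0\psi$ with probability tending to one. Apply (A.3) with $f=L(\cdot\,;\beta)$ again. □

**Proof of Corollary 1.** Let $W$ be the first-pass weights, and take $\epsilon_T$ and $j$ from the last proof. The following statements hold with probability tending to one.

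For a unit $\beta$, let $w$ attain $L(A^\circ(X,Y_j);\beta)$. By (T3) and (T4), $\|x(w)\|\le C\sqrt{\epsilon_T}$ and

$$\|\Lambda'Wx(w)-\beta\|\le\sqrt{\epsilon_T}+C\sqrt{T\epsilon_T/m}\le1/2.$$

Hence $\sigma_r(\Lambda'W)\ge1/(C\sqrt{\epsilon_T})$. By (T2) and (T3), $\|\tilde eW\|\le C\sqrt T$. Therefore

$$Z:=\tilde XW(\Lambda'W)^{-1}=\tilde F+E,\qquad \|E\|\le C\sqrt{T\epsilon_T}=o(\sqrt m).$$

Assumption 1 now implies $\|P_Z-P_{\tilde F}\|\xrightarrow{p}0$. If $\lambda_i'$ is row $i$ of $\Lambda$, the residual of series $i$ is

$$\tilde e_i-P_Z\tilde e_i-(I-P_Z)E\lambda_i.$$

The last two terms have norm $o_p(\sqrt m)$, uniformly in $i$. Thus $\max_i|\Omega_{ii}-\Sigma_{ii}|\xrightarrow{p}0$ and $\chi\xrightarrow{p}1$. The proof of Theorem 1b applies to the second pass with $\chi_0=1$, using $2K$ as the eigenvalue bound in (T3)–(T6). □

**Proof of Theorem 2.** Fix an integer $J>3/\delta$ and put $m=\lceil T/J\rceil$. We use three additional blocks of $m$ observations, so the total is at most $(1+\delta)T$ for large $T$. Small constants $\psi$ and $\eta$ are chosen below.

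*Step 1: locating $F\beta$.* Divide the estimation sample into $J$ folds of at most $m$ dates. For each fold $l$, replace its observations by observations from the first additional block. Run Algorithm 1 on the resulting sample with $\mathcal A=\{A\}$, $\Omega=I_n$ and penalty one, validating on the second additional block. Call the result $W_l$.

Assumption 4 implies Assumptions 1–3 with a larger constant, which we use in Algorithm 1. Theorem 1a gives $L(W_l;\beta)\xrightarrow{p}0$.

Let $\mathcal V\subset\mathbb R^T$ consist of the vectors whose entries on each fold $l$ have the form $w_l'X_t$ with $w_l\in\operatorname{col}(W_l)$. Then $\dim\mathcal V\le Jk$. Since $W_l$ is independent of fold $l$, the conditional Markov inequality gives

$$\operatorname{dist}(F\beta,\mathcal V)^2=o_p(T).$$

*Step 2: a smaller dictionary.* Take a $1$-net of the ball of radius $2K\sqrt T$ in $\mathcal V$, and a grid of mesh $1/T$ in $[1/K,K]$. Both can be chosen with size polynomial in $T$. For each net point $\mu$ and grid point $s$, draw $\lceil e^{\eta T}\rceil$ artificial targets from $N(\mu,s^2I_T)$. Form $D$ from these targets $Y_j$ as in step 2 of Algorithm 1. Then $N\le e^{2\eta T}$ for large $T$.

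Condition on $F$, $X$ and $\mathcal V$. The law of $Y$ is then $P=N(F\beta,\sigma^2I_T)$. We have $\|F\beta\|\le2K\sqrt T$ with probability tending to one. By Step 1, one of the laws $Q=N(\mu,s^2I_T)$ therefore satisfies

$$\operatorname{KL}(P\|Q)=\frac{\|F\beta-\mu\|^2}{2s^2}+\frac T2\Big(\frac{\sigma^2}{s^2}-1-\log\frac{\sigma^2}{s^2}\Big)=o_p(T).$$

The negative part of $\log(dP/dQ)$ has $P$-expectation at most one. Hence

$$P\big(dP/dQ>e^{\eta T/2}\big)\le\frac{2(\operatorname{KL}(P\|Q)+1)}{\eta T}\xrightarrow{p}0.$$

Result (T1) with $a=b=e^{\eta T/2}$ and bounded convergence give

$$\min_jL(A(X,Y_j);\beta)\preceq L(A(X,Y);\beta). \tag{A.4}$$

*Step 3: removing the noise variance.* Let $\tilde X$ be the third additional block. It is independent of $D$.

Products of sub-Gaussian variables are sub-exponential. By Bernstein's inequality (Vershynin, 2018, Sec. 2.8), $|d_i'(\tilde e'\tilde e/m-I_n)d_j|$ exceeds $t\le1$ with probability at most $2e^{-mt^2/C}$. Given $\tilde F$, the at most $r$ coordinates of $P_{\tilde F}\tilde ed_j$ in an orthonormal basis of $\operatorname{col}(\tilde F)$ are sub-Gaussian. For small $\eta J$, union bounds therefore give, with probability tending to one,

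$$\max_{i,j}|d_i'(\tilde e'\tilde e/m-I_n)d_j|\le C\sqrt{\eta J},\qquad \max_j\|P_{\tilde F}\tilde ed_j\|^2/m\le C\eta J.$$

Put $\nu(w)=\big(\|\tilde Xw\|^2/m-\|w\|^2\big)_+^{1/2}$. The identity

$$\|\tilde Xw\|^2=\|\tilde F\Lambda'w+P_{\tilde F}\tilde ew\|^2+\|\tilde ew\|^2-\|P_{\tilde F}\tilde ew\|^2$$

shows that

$$\big|\nu(Da)-\|\tilde F\Lambda'Da\|/\sqrt m\big|\le C(\eta J)^{1/4}\|a\|_1\qquad\text{for all }a.$$

Choose $\eta$ so that $C(\eta J)^{1/4}\le\psi^2/2$. Select any positive semidefinite $S^\circ$ satisfying

$$\big|\,\|(S^\circ)^{1/2}Da\|-\nu(Da)\big|\le\psi^2\|a\|_1/2\qquad\text{for all }a,$$

and set $S^\circ=0$ if there is none. This requirement involves only observed quantities. With probability tending to one it is met by $\Lambda\tilde F'\tilde F\Lambda'/m$.

*Step 4: the estimator.* Compute $\widehat W$ from Definition 2 with $S=S^\circ/\psi^4$ and $\Omega=I_n$. With probability tending to one, (A.1) holds with

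$$G=\tilde F/(\psi^2\sqrt m),\qquad g=1/(2\psi^2),\qquad\zeta=1.$$

Since $\chi=1$ and $\ell\le1$, (T6) gives

$$L(\widehat W;\beta)\le(1+C\psi)^2\min_jL(A(X,Y_j);\beta),$$

where $C$ depends only on $K,k,q$. Choose $\psi$ with $(1+C\psi)^2\le1+\delta$ and apply (A.4). □

**Proof of Theorem 3.** Put $n=T$, $\theta=\lfloor\sqrt T\rfloor$ and $\gamma=(\chi_0-1)/(\chi_0+1)$. Let $u$ be the unit vector whose first $\theta$ entries equal $\theta^{-1/2}$. For $j>\theta$, model $j$ has

$$\Lambda=\sqrt\theta\,u+\frac\gamma{\sqrt\theta}\,\iota_j,\qquad \Sigma=I_n-\gamma(u\iota_j'+\iota_ju')-\frac{\gamma^2}\theta\,\iota_j\iota_j'.$$

The factors and target errors are independent standard normal variables, $e_t\sim N(0,\Sigma)$, and $\beta=1$. The extreme eigenvalues of $\Sigma$ tend to $1\pm\gamma$. Thus $\chi\to\chi_0$, and Assumptions 1–3 hold for large $T$.

In every model $X_t\sim N(0,I_n+\theta uu')$. Let $P$ project on a subspace orthogonal to $u$. For $z$ in that subspace,

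$$R(\alpha u+z;1)=1-2\alpha\sqrt\theta+(1+\theta)\alpha^2-\frac{2\gamma}{\sqrt\theta}z_j+\|z\|^2.$$

The minimum over $\alpha$ and $z$ is

$$\frac1{1+\theta}-\frac{\gamma^2}\theta\|P\iota_j\|^2. \tag{A.5}$$

The targeted rule returns $(u,\iota_{\hat\jmath})$, where $\hat\jmath$ maximizes $(X'Y)_i$ over $i>\theta$. These statistics have mean $T\gamma/\sqrt\theta$ for $i=j$ and zero otherwise. Their largest deviation from the mean is $O_p(\sqrt{T\log T})$. Hence $\hat\jmath=j$ with probability tending to one, and then

$$\ell=\epsilon_T:=\frac1{1+\theta}-\frac{\gamma^2}\theta=\frac{1+o(1)}{\kappa(\chi_0)\,\theta}.$$

For an untargeted $W$, let $P$ project on the part of $\operatorname{col}(W,u)$ orthogonal to $u$. Its rank is at most $k$, and its law does not depend on $j$. Some $j$ therefore has $\mathbb E\|P\iota_j\|^2\le k/(n-\theta)$. In that model (A.5) gives $\ell(W)\ge(1-o_p(1))/\theta$. □

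In the last two proofs, $F_t$ takes the values $\pm1$ with equal probability, $e_t\sim N(0,I_n)$, and the target at date $t$ is $Y_t=F_t+\varepsilon_t$ with $\varepsilon_t\sim N(0,1)$. Assumption 4 holds. For a loading vector $\lambda$,

$$\ell(W)=\frac1{1+\|P_W\lambda\|^2}. \tag{A.6}$$

**Proof of Theorem 4.** Let $\pi_t(f)=P(F_t=f\mid Y_t)$, and let $\Delta=\log2+\mathbb E\log\pi_t(F_t)>0$ be the mutual information between $F_t$ and $Y_t$. Put

$$\alpha=\theta/2-\log2,\qquad J=\lceil e^{T(\alpha+\Delta/2)}\rceil,\qquad b=\min\{\Delta/8,\,1/(2k)\}.$$

The family consists of loading vectors $\lambda_1,\dots,\lambda_J\in\{\pm\sqrt{\theta/n}\}^n$ with $|\lambda_i'\lambda_j|\le b$ for $i\ne j$. For random signs, Hoeffding's inequality shows that a given pair violates this bound with probability at most $2\exp(-nb^2/(2\theta^2))$. A union bound shows that such a family exists with $n=O(T\theta^3)$. In model $i$, the variables $z_t=F_t\lambda_i'X_t$ are i.i.d. $N(\theta,\theta)$.

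*Part a.* The targeted rule returns the $\lambda_j$ that maximizes

$$Z_j=\sum_{t\le T}\log\sum_{f=\pm1}\pi_t(f)\exp(f\lambda_j'X_t-\theta/2).$$

In model $i$, keeping only the term $f=F_t$ and using $\theta=o(T)$ gives $Z_i\ge T(\alpha+\Delta)-o_p(T)$.

For $j\ne i$, replacing $X_t$ by $e_t$ changes $Z_j$ by at most $Tb$. After this replacement $\mathbb Ee^{Z_j}=1$. By Markov's inequality,

$$P\Big(\max_{j\ne i}Z_j>T(\alpha+3\Delta/4)\Big)\le Je^{-T(\alpha+5\Delta/8)}\to0.$$

The rule thus returns $\lambda_i$ with probability tending to one, and (A.6) gives the claim.

*Part b.* We use the change of measure behind converse coding theorems (Verdú and Han, 1994). Take $c_0=\Delta/2$ and $T'=T+\lfloor c_0T/\theta\rfloor$. Let $P_i$ be the law of $T'$ observations on the panel in model $i$, and $P_0$ their law with zero loadings. Under $P_i$,

$$\log\frac{dP_i}{dP_0}=\sum_{t\le T'}\big[z_t-\theta/2-\log2+\log(1+e^{-2z_t})\big].$$

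Since $\log(1+x)\le\sqrt x$, the last term in each bracket has expectation at most $e^{-\theta/2}$. The sum is therefore

$$T'\alpha+o_p(T)\le T(\alpha+\Delta/4)+o_p(T).$$

For a matrix $W$ with $k$ columns, let $\mathcal I(W)=\{i:\|P_W\lambda_i\|\ge1\}$. We claim that $|\mathcal I(W)|\le2k^2\theta$. Each $i\in\mathcal I(W)$ satisfies $|u'\lambda_i|\ge k^{-1/2}$ for some $u$ in an orthonormal basis of $\operatorname{col}(W)$. If $s$ indices share the same $u$, summing their loading vectors with the signs of $u'\lambda_i$ gives $s^2/k\le s\theta+s^2b$. Hence $s\le2k\theta$, which proves the claim.

Split each probability according to whether the log likelihood ratio exceeds $T(\alpha+3\Delta/8)$. For any untargeted $W$ this gives

$$\frac1J\sum_iP_i\big(i\in\mathcal I(W)\big)\le o(1)+\frac{e^{T(\alpha+3\Delta/8)}}J\,\mathbb E_0|\mathcal I(W)|\le o(1)+2k^2\theta e^{-T\Delta/8}\to0.$$

By (A.6), $\ell(W)>1/2$ in model $i$ whenever $i\notin\mathcal I(W)$. □

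**Proof of Theorem 5.** Put $\theta=T$, $n=T^5$ and $T'=2T$. Draw $\lambda$ uniformly from $\{\pm\sqrt{\theta/n}\}^n$, and use it as the loading vector. Define

$$A_\lambda(X,y)=\begin{cases}\lambda&\text{if }y'X\lambda>\theta\sqrt T\,\|y\|/2,\\0&\text{otherwise.}\end{cases}$$

For the real target, $Y'X\lambda=\theta T(1+o_p(1))$ and $\|Y\|=\sqrt{2T}(1+o_p(1))$. Hence $\ell(A_\lambda(X,Y))\xrightarrow{p}0$, uniformly in $\lambda$.

With probability tending to one, $\|e\lambda\|\le\theta\sqrt T/6$. On that event a nonzero answer requires $y'F>\sqrt T\|y\|/3$.

Run the conversion with every answer set to zero. Its queries and its output $W^\circ$ are then functions of the panel and independent randomization. Given the factors, the chi-square divergence of the law of the panel from pure noise is

$$\cosh(T'\theta/n)^n-1\le\exp\big(T'^2\theta^2/(2n)\big)-1\to0.$$

Up to $o(1)$ in total variation, the queries are therefore independent of $F$. By Hoeffding's inequality, some query satisfies $y'F>\sqrt T\|y\|/3$ with probability at most $e^{T/20-T/18}+o(1)$. The actual output thus equals $W^\circ$ with probability tending to one.

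Given the panel and the factors, the entries of $\lambda$ are independent. Their variances are at most $\theta/n$, and their means are

$$\sqrt{\theta/n}\,\tanh\Big(\sqrt{\theta/n}\sum_{t\le T'}F_tX_{it}\Big).$$

Using $|\tanh x|\le|x|$, we obtain

$$\mathbb E\|P_{W^\circ}\lambda\|^2\le\frac{k\theta}n+\frac{\theta^2}n\Big(T'+\frac{T'^2\theta}n\Big)\to0.$$

By (A.6), the expected loss of the conversion, averaged over $\lambda$, tends to one. The same holds along some deterministic sequence of loading vectors. Since $\ell\le1$, this implies $\ell\xrightarrow{p}1$. □
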